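# Local variable selection under misspecification without cutting the covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local variable selection asks in which regions a covariate affects an outcome. For functional data, false positives caused by a misspecified mean can be prevented by cutting both the basis and the error covariance at the region boundaries. The second cut replaces the likelihood by a wrong one. We ask when some basis makes it unnecessary, and answer this for stationary covariances that are analytic away from the origin, under mild further conditions. On an interval with at least three regions, a finite basis that spans the constants and preserves all local null hypotheses exists if and only if the spectral density is rational. For autoregressive moving average errors of order $(p,q)$ it costs $p+q$ extra parameters per knot, and this number is optimal. In two or more dimensions there is no such basis, even for Markov fields. For Matérn errors on an interval, the smallest leakage into null regions with $N$ parameters is eventually zero if the smoothness is a half-integer, and is $N^{-1+o(1)}$ otherwise.

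*Keywords:* local null testing, functional data, cut basis, generalized least squares, Matérn covariance

&nbsp;

Suppose that one observes a curve for each individual, and wants to learn on which regions of its domain a covariate has an effect. The effect is usually expanded in a finite basis, and inference then targets its projection on that basis. Rossell et al. (2024) pointed out that the projection may be non-zero where the effect vanishes, so that true local null hypotheses are eventually rejected. Their remedy is a cut basis, in which each function is supported on one region. With dependent errors they also set to zero all covariances between regions. We ask whether this second step can be avoided by a better choice of basis.

Errors with covariance $e^{-\kappa|t|}$ on $[0,1]$ illustrate what is at stake. Take a grid split into $K$ regions, and a piecewise constant basis. With the true covariance, effects leak from one region into the others. With the block-diagonal covariance they do not, but the same noise is counted $K$ times. The likelihood ratio statistic for a covariate with no effect anywhere is then a sum of $K$ squared standard normals whose correlations are at least $e^{-\kappa}$. Its variance is at least $2K^2e^{-2\kappa}$, against a nominal $2K$. Both defects disappear if one keeps the true covariance and adds the columns $e^{\kappa t}$ and $e^{-\kappa t}$ in each region.

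We make two contributions. First, we determine the covariances that admit such a repair, and how many parameters it takes (Theorems 1 and 2). Second, for the Matérn covariances that admit none, we find the exponent at which the leakage can be reduced by enlarging the basis (Theorem 3). The impossibility results cover all bases, including those designed with full knowledge of the covariance.

The closest work is Lemma 2 of Rossell et al. (2024), a sufficient condition for block-diagonal covariances. Huang et al. (2026) learn the regions from the data, assuming independent errors. Pepe and Anderson (1994) noted a related bias caused by non-diagonal working covariances. To our knowledge, it has not been asked which covariances are compatible with exact preservation of local nulls. Our invariance criterion is in the spirit of Kruskal (1968). Our construction is elementary, and uses the structure that also underlies the splines of Kimeldorf and Wahba (1970) and the kernel packets of Chen et al. (2022) and Ding et al. (2024).

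The main work lies in the converse. It is classical that the dependence between past and future has finite rank only for rational spectra (Levinson and McKean, 1964; Dym and McKean, 1976). That does not settle our question, because a basis that preserves local nulls need not carry all the dependence between regions. For two separated regions, one pair of canonical variates gives such a basis. The key is that, once the model contains the constants, integration induces a compact self-adjoint operator on the residuals that commutes with prediction from every region. This idea is related to the low-rank commutation identities for Hankel operators in Gérard and Grellier (2017). In higher dimensions we use unique continuation, as in the antilocality of Segal and Goodman (1965).

Our notation is as follows. The domain $Z\subset\mathbb R^d$ is the union of regions $R_1,\dots,R_K$. In the *discrete* case $Z$ is finite, the regions are disjoint, and the error covariance matrix $\Sigma$ is non-singular. In the *continuous* case $Z$ and the regions are compact boxes, and the regions have disjoint non-empty interiors. For $d=1$ we write $R_b=[t_{b-1},t_b]$, and $\Pi_l$ denotes the polynomials of degree at most $l$.

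We let $H$ be the reproducing kernel Hilbert space on $Z$ of the error covariance $k$. In the discrete case it contains every function, and $\|f\|^2=f^T\Sigma^{-1}f$. For a set $A$, $H_A$ is the closed span of $\{k(\cdot,u):u\in A\}$ and $P_A$ is the orthogonal projection on it. For $A=R_b$ we write $H_b$ and $P_b$. Thus $P_bf$ is the kriging predictor of $f$ from $R_b$. It agrees with $f$ on $R_b$, and is zero exactly when $f$ vanishes there.

## 1. Local null tests with the true covariance

### 1.1. Null-preserving models

We observe $M$ functions
$$y_i=f_0+\sum_{j=1}^J x_{ij}f_j+\epsilon_i,\qquad i=1,\dots,M,$$
where $f_0,\dots,f_J\in H$ and the $\epsilon_i$ are independent centered Gaussian processes with known covariance $k$. The matrix $X=(x_{ij})$ has centered, linearly independent columns.

A *model* is a finite-dimensional subspace $V\subset H$. The analyst fits effects $\beta_j\in V$, together with any baseline, using the Gaussian likelihood with covariance $k$. The Kullback–Leibler optimal value of $\beta_j$ is the generalized least-squares fit $P_Vf_j$, where $P_V$ is the orthogonal projection on $V$.

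**Definition 1.** The *leakage* of $V$ is
$$L(V)=\max_b\ \sup\{\|P_bP_Vf\|:\ \|f\|\le1,\ f=0\text{ on }R_b\}.$$
The model is *null-preserving* if $L(V)=0$, that is, if $P_Vf$ vanishes on every region on which $f$ does.

**Lemma 1.**

(i) $L(V)=\max_b\|P_VP_b-P_bP_V\|=\max_b\|(I-P_V)P_bP_V\|$. In particular, $V$ is null-preserving if and only if $P_bV\subset V$ for all $b$.

(ii) In the discrete case, $V$ is null-preserving if and only if it has a cut basis and its generalized least-squares fit is unchanged when $\Sigma$ is replaced by its diagonal blocks.

By Part (ii), we are also asking whether there is any cut basis for which the block-diagonal estimator is fully efficient.

### 1.2. Consequences for inference

Under a null-preserving model, the tests for true local nulls behave as if the mean were correctly specified, at every sample size. Under any other model some true null has a non-centrality of order $M$, when $X^TX/M$ has a non-singular limit.

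**Proposition 1.** In orthonormal coordinates of $V$, the likelihood for $(\beta_1,\dots,\beta_J)$ depends on the data only through
$$\hat\beta\sim N\big((P_Vf_j)_{j\le J},\ (X^TX)^{-1}\otimes I\big).$$

(i) If $L(V)=0$, the likelihood ratio statistic for any collection of true hypotheses of the form "$f_j=0$ on $R_b$" has exactly its nominal chi-squared law.

(ii) If $L(V)>0$, there is an $f_j$ of unit norm, vanishing on some $R_b$, for which the statistic has non-centrality at least $L(V)^2/[(X^TX)^{-1}]_{jj}$.

The first statement also applies to Bayesian inference, when the effects are a priori independent of the baseline. Their posterior then has the same sampling law as in the well-specified problem with effects $P_Vf_j$.

## 2. Bases for autoregressive moving average errors

The following recipe needs no stationarity.

**Lemma 2.** For each $b$, let $U_b$ be a finite-dimensional space of functions on $R_b$ that contains $k(\cdot,u)|_{R_b}$ for all $u\in R_c$, $c\ne b$. Then $V=\{f\in H: f|_{R_b}\in U_b\text{ for all }b\}$ is null-preserving.

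This covers the two dependence models used by Rossell et al. (2024). For first-order autoregressive errors with coefficient $\rho\neq0$, one adds $\rho^{t}$ and $\rho^{-t}$ to the cut basis of each region. For first-order moving average errors, one adds the indicators of the first and last observation in each region. Independent measurement error does not alter these bases.

Now take the continuous case with $d=1$, and a positive rational spectral density
$$s(\omega)=|\theta(i\omega)|^2/|\phi(i\omega)|^2. \tag{1}$$
Here $\phi$ and $\theta$ are coprime real polynomials of degrees $p>q$, whose zeros have negative real part. Write $D=d/dt$.

**Theorem 1.** Assume (1), and let $K\ge2$ and $l\ge0$.

(i) Let $U_b=\Pi_l+\ker\phi(D)+\ker\phi(-D)$, omitting $\ker\phi(D)$ for $b=1$ and $\ker\phi(-D)$ for $b=K$. The functions of class $C^{p-q-1}$ whose restriction to each $R_b$ lies in $U_b$ form a null-preserving model. It contains $\Pi_l$ and has dimension
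$$K(l+1)+(K-1)(p+q).$$

(ii) Suppose that the regions have a common length $h$, and that $e^{h\rho}$ takes distinct values at distinct zeros $\rho$ of $\phi$, as it does for small $h$. Then every null-preserving model containing $\Pi_l$ has dimension at least $(K-2p)(l+1+p+q)$.

A cut basis of degree $l$ has $K(l+1)$ parameters. Keeping the true covariance therefore costs $p+q$ more per knot, up to a total that is bounded in $K$. The functions in Part (i) are continuous, so under continuous observation the basis is no longer cut either.

## 3. Theoretical results

### 3.1. Existence of null-preserving models

We consider the continuous case with a stationary covariance $k(t-u)$, and use the following conditions.

- **(A1)** $k(t)=\int e^{i\omega\cdot t}s(\omega)\,d\omega$, where $s(\omega)\ge c(1+|\omega|^2)^{-m}$ for some $c>0$ and integer $m$.
- **(A2)** $k$ is real analytic on $\mathbb R^d\setminus\{0\}$.
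- **(A3)** For $d=1$, each derivative $k^{(j)}$, $j\ge1$, is integrable on $(1,\infty)$.

Condition (A1) ensures that smooth effects belong to $H$. All three conditions hold for (1) and for every Matérn covariance. They also hold for the powered exponential and Cauchy families $e^{-|t|^\gamma}$ and $(1+|t|^\gamma)^{-\beta}$, with $0<\gamma<2$ and $\beta>0$.

Theorem 2 says that Section 2 exhausts the possibilities. It concerns a single, arbitrary set of regions, and requires only that the model can represent a constant effect.

**Theorem 2.**

(i) Let $d=1$ and $K\ge3$, and assume (A1)–(A3). There is a null-preserving model containing the constants if and only if $s$ is rational.

(ii) Let $d\ge2$, assume (A1)–(A2), and suppose that three of the regions are pairwise disjoint. Then every function in a null-preserving model vanishes on the boundaries of these regions. In particular, no such model contains the constants.

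Part (ii) includes the Markov Matérn fields. Condition (A2) cannot be dropped from it. For a separable covariance and a product partition, $P_{R\times R'}=P_R\otimes P_{R'}$. Tensor products of the models in Theorem 1 are therefore null-preserving for products of covariances of the form (1).

### 3.2. Rates for Matérn errors

When exact preservation is impossible, one may still hope that a few extra columns make the leakage negligible. Define
$$L_N=\inf\{L(V):\ V\supset\Pi_l,\ \dim V\le N\}.$$
Consider the Matérn spectral density $s(\omega)\propto(\kappa^2+\omega^2)^{-\nu-1/2}$, $\nu>0$. If $\nu+1/2$ is an integer, then $L_N=0$ for large $N$ by Theorem 1. For every other $\nu$ the decay is slow.

**Theorem 3.** Let $d=1$, $K\ge2$ and $l\ge1$, and suppose that $\nu+1/2$ is not an integer. There is $c>0$, and for each $\delta>0$ there is $C_\delta<\infty$, such that
$$c\,N^{-1}\le L_N\le C_\delta\,N^{-1+\delta}\qquad\text{for all }N\ge l+1.$$

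The constants depend on the covariance, the regions and $l$. By Proposition 1(ii), the dimension must grow at least like $M^{1/2}$ if the non-centralities of true local nulls are to stay bounded over effects of unit norm.

The obstruction is that the canonical correlations between adjacent regions have absolutely continuous spectrum. Finding almost invariant finite-dimensional subspaces is the quasidiagonality problem of Halmos (1970), and the link between such spectrum and commutator bounds goes back to Voiculescu (1979). Our upper bound adapts the Weyl–von Neumann argument.

### 3.3. Finite grids

On a finite grid the saturated model is always null-preserving. For models of bounded dimension, however, the obstructions persist. Let $Z_1\subset Z_2\subset\cdots$ be finite grids that avoid the region boundaries and have dense union in $Z$. Let $L_{N,n}$ be the value of $L_N$ on $Z_n$.

**Corollary 1.** Under the assumptions of Theorem 2(i) with $s$ not rational, or those of Theorem 2(ii), $\liminf_n L_{N,n}>0$ for every $N$. Under those of Theorem 3, $\liminf_nL_{N,n}\ge c/N$.

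## 4. Discussion

With autoregressive moving average errors, local tests can be protected against misspecification of the mean while keeping the exact likelihood. For the other covariances in Theorem 2 something must be given up. By Lemma 1(ii) and Corollary 1, no cut basis of bounded dimension that spans the constants makes the block-diagonal estimator efficient on fine grids. For spatial data the results favor separable covariances over isotropic ones, when the former are plausible.

We treated the covariance as known, and the bases of Section 2 depend on its autoregressive roots. The effect of estimating them remains to be studied. We also leave open Theorem 2(i) for two regions, covariances that are only piecewise analytic, and whether the factor $N^\delta$ in Theorem 3 can be removed.

## Supplementary material

The remaining sections give the proofs.

## 5. Proofs of Lemmas 1–2 and Proposition 1

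**Lemma 1.** For orthogonal projections $P$ and $Q$ we have $PQ-QP=PQ(I-P)-(I-P)QP$. The two terms are adjoint off-diagonal blocks, so each has the norm of the commutator. Applying this with $(P,Q)=(P_b,P_V)$ and with $(P,Q)=(P_V,P_b)$ proves (i).

In the discrete case, $L(V)=0$ means that the matrix $P_V$ is block-diagonal. Its range then has a cut basis. Moreover $P_V\Sigma$ is symmetric, hence so are its diagonal blocks $(P_V)_{bb}\Sigma_{bb}$. This says that $P_V$ is also the orthogonal projection for the block-diagonal covariance. Conversely, that projection on a cut basis is a block-diagonal matrix. ∎

**Proposition 1.** Let $e_1,\dots,e_N$ be an orthonormal basis of $V$. The variables $\langle y_i,e_r\rangle$, defined in the continuous case as in Parzen (1961), are independent normals with unit variance and means $\langle f_0,e_r\rangle+\sum_jx_{ij}\langle f_j,e_r\rangle$. Since the columns of $X$ are centered, the baseline separates from the log-likelihood. What remains is the regression of these variables on $X$, which gives the law of $\hat\beta$.

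If $L(V)=0$, the mean of $\hat\beta$ satisfies every true local null, and (i) follows. In general, the non-centrality for one hypothesis is the squared distance from $P_Vf_j$ to $V\cap\ker P_b$, divided by $[(X^TX)^{-1}]_{jj}$. That distance is at least $\|P_bP_Vf_j\|$. The supremum defining $L(V)$ is attained because $P_V$ has finite rank, and (ii) follows. ∎

**Lemma 2.** Let $f\in V$. On $R_c$ we have $P_cf=f$, which lies in $U_c$. On $R_b$, $b\neq c$, the function $P_cf$ is a pointwise limit of combinations of $k(\cdot,u)$, $u\in R_c$, so it lies in $U_b$. Hence $P_cV\subset V$. ∎

## 6. Auxiliary results for Theorems 1 and 2

Assume (A1). We regard $H$ as the subspace $H_Z$ of the reproducing kernel Hilbert space on $\mathbb R^d$, so that its elements are defined on all of $\mathbb R^d$. We complexify spaces when needed. Each $f$ in the larger space has a unique representation
$$f(t)=\int\tilde f(\omega)e^{-i\omega\cdot t}s(\omega)\,d\omega,\qquad \|f\|^2=\int|\tilde f|^2s.$$
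The function $k(\cdot-u)$ corresponds to $e^{i\omega\cdot u}$. Every $f$ is continuous and tends to zero at infinity, by the Riemann–Lebesgue lemma.

Let $A$ be compact and $f\in H_A$. By (A1), $\tilde f$ is a limit in $L^2((1+|\omega|^2)^{-m}d\omega)$ of trigonometric sums with frequencies in $A$. Hence $\tilde f(\omega)=\langle\mu_f,e^{i\omega\cdot}\rangle$ for a distribution $\mu_f$ supported in $A$, whose Sobolev norm of order $-m$ is at most $C\|f\|$, and $f=k*\mu_f$. It follows that $\tilde f$ is entire, and is bounded on each compact subset of $\mathbb C^d$ by a constant times $\|f\|$. Under (A2), $f$ is real analytic outside $A$.

Condition (A1) also bounds $\|\cdot\|$ by a multiple of the Sobolev norm of order $m$. Multiplying by a cutoff function, we get for any open $O\supset R_b$ that
$$\|P_bf\|\le C_O\|f\|_{C^m(O)}. \tag{2}$$

For $d=1$, let $\mathbf 1$ and $\mathbf t$ be the elements of $H$ equal to $1$ and $t$ on $Z$. Then
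$$\langle f,\mathbf 1\rangle=\tilde f(0),\qquad\langle f,\mathbf t\rangle=-i\tilde f'(0),\qquad f\in H, \tag{3}$$
since both identities hold for $f=k(\cdot-u)$ and are continuous in $f$.

The next lemma is a standard division property (Dym and McKean, 1976).

**Lemma 3.** Let $A$ be a compact interval, $z\in\mathbb C$, and $f\in H_A$ with $\tilde f(z)=0$. Then $\tilde f(\omega)/(\omega-z)$ represents an element of $H_A$, and the map sending $f$ to this element is compact.

*Proof.* For any $r>0$, the maximum principle gives
$$\int\frac{|\tilde f(\omega)|^2}{|\omega-z|^2}s(\omega)\,d\omega\le\frac{k(0)}{r^2}\sup_{|\zeta-z|=r}|\tilde f(\zeta)|^2+\frac{\|f\|^2}{r^2}.$$
So the map is bounded into $L^2(s)$. If $f_n\to0$ weakly, then $\tilde f_n\to0$ locally uniformly by Montel's theorem. Letting $n\to\infty$ and then $r\to\infty$ proves compactness.

Fix $u_0\in A$. The functions $e^{i\omega u}-e^{iz(u-u_0)}e^{i\omega u_0}$, $u\in A$, span a dense subspace of $\{f\in H_A:\tilde f(z)=0\}$. Their quotients by $\omega-z$ are $i\int_{u_0}^ue^{iz(u-x)}e^{i\omega x}dx$, which represent elements of $H_A$. ∎

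We write $B$ for this map when $z=0$. It is injective, and $\langle Bf,g\rangle=\langle f,Bg\rangle$ whenever $\tilde f(0)=\tilde g(0)=0$.

**Lemma 4.** If $d=1$ and $f=P_c\mathbf 1$, then $\tilde f$ has only real zeros.

*Proof.* Suppose that $\tilde f(z)=0$ with $z$ non-real, and put $G=\tilde f/(\omega-z)$, which is non-zero. By Lemma 3, $\omega G=\tilde f+zG$ represents an element of $H_c$. It vanishes at $0$, so by (3) it is orthogonal to $\mathbf 1$, and hence to $f$. Thus
$$\int\omega(\omega-\bar z)|G|^2s=0.$$
The imaginary part gives $\int\omega|G|^2s=0$. Then $\int\omega^2|G|^2s=0$, which is impossible. ∎

## 7. Proof of Theorem 1

By residues, $k$ coincides on $(0,\infty)$ with an exponential polynomial whose minimal annihilating operator is $\phi(D)$. Since $s\asymp(1+\omega^2)^{-(p-q)}$, the space $H$ is the Sobolev space of order $p-q$ on $Z$.

### 7.1. Part (i)

On $R_b$, the function $k(\cdot-u)$ lies in $\ker\phi(D)$ if $u$ is to the left of $R_b$, and in $\ker\phi(-D)$ if $u$ is to its right. A piecewise smooth function lies in $H$ exactly when it is of class $C^{p-q-1}$. So Lemma 2 applies.

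The spaces $U_b$ have total dimension $K(l+1)+2p(K-1)$. Each is the solution space of a differential equation of order at least $p-q$, so derivatives of order below $p-q$ can be prescribed at its left endpoint. The $(K-1)(p-q)$ matching conditions are therefore independent, which gives the dimension.

### 7.2. Part (ii)

Let $V\supset\Pi_l$ be null-preserving. It contains every $P_c\mathbf 1$, and these functions are translates of one another by multiples of $h$.

To the right of $R_c$, the function $f=P_c\mathbf 1=k*\mu_f$ equals some $g\in\ker\phi(D)$. At a zero $\rho$ of $\phi$, the leading coefficient of the polynomial multiplying $e^{\rho t}$ in $g$ is that of $k$ times $\tilde f(i\rho)$. This is non-zero by Lemma 4. Hence $g$ is a cyclic vector for $D$ on $\ker\phi(D)$.

Because the values $e^{h\rho}$ are distinct, $D$ is a polynomial in $e^{hD}$ on this space. So $p$ consecutive translates of $g$ span it. The same argument applies on the left, with $\ker\phi(-D)$.

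For $p<b\le K-p$, the restriction of $V$ to $R_b$ thus contains $\Pi_l+\ker\phi(D)+\ker\phi(-D)$. Therefore $V\cap H_b=P_bV$ has dimension at least $l+1+2p$.

An element of $H_{[t_0,t_{b-1}]}\cap H_b$ has $\mu_f$ supported at $t_{b-1}$, so $\tilde f$ is $e^{i\omega t_{b-1}}$ times a polynomial. Its degree is below $p-q$, since $\tilde f\in L^2(s)$. Adding the spaces $V\cap H_b$ from left to right, each of these $K-2p$ regions therefore increases the dimension by at least $l+1+2p-(p-q)$. ∎

## 8. Proof of Theorem 2

### 8.1. Part (i)

Sufficiency follows from Theorem 1. For necessity, let $V\ni\mathbf 1$ be null-preserving, and put $W=H\ominus V$. We construct an operator on $W$ that commutes with every $P_b$, use its eigenvectors to show that $P_1P_K$ has finite rank, and deduce that $s$ is rational.

*A commuting operator.* By (3), $\tilde f(0)=0$ for all $f\in W$. So $B_0=P_WB$ is a compact self-adjoint operator on $W$. Its kernel is finite-dimensional, because $B$ maps it injectively into $V$.

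The operator $B$ maps $W\cap H_b$ into $H_b$, and $P_W$ commutes with $P_b$. Hence $B_0$ leaves $W\cap H_b$ invariant. Being self-adjoint, it commutes with the projection of $W$ on $W\cap H_b$, which is $P_b|_W$.

*Finite rank.* Suppose that $P_1P_K$ has infinite rank. The space $W\cap H_K$ has finite codimension in $H_K$, and is an orthogonal sum of finite-dimensional eigenspaces of $B_0$. So there are $y_n\in W\cap H_K$, and distinct non-zero reals $\lambda_n\to0$, with
$$B_0y_n=\lambda_ny_n,\qquad x_n:=P_1y_n\ne0.$$
The $x_n$ are eigenvectors of $B_0$ for the same eigenvalues. They are therefore mutually orthogonal.

Put $v_n=By_n-\lambda_ny_n$, which lies in $V\cap H_K$. Then $(1-\lambda_n\omega)\tilde y_n=\omega\tilde v_n$. On the half-line $(-\infty,t_{K-1})$, where these functions are analytic, this reads
$$y_n-i\lambda_ny_n'=g_n,\qquad g_n:=iv_n'.$$
The $g_n$ lie in a fixed finite-dimensional space $\mathcal G$ of analytic functions on that half-line. Each $g\in\mathcal G$ is the convolution of $k'$ with a compactly supported distribution. By (A3), $g$ and all its derivatives are integrable at $-\infty$, and hence also tend to zero there.

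Since $\lambda_n$ is real and $y_n$ tends to zero at $-\infty$, the equation has the unique solution
$$y_n(t)=\frac{i}{\lambda_n}\int_{-\infty}^te^{-i(t-u)/\lambda_n}g_n(u)\,du.$$
In particular $g_n\neq0$, because $x_n\neq0$. Differentiating $j$ times and integrating by parts twice gives
$$|y_n^{(j)}(t)-g_n^{(j)}(t)|\le|\lambda_n|\Big(|g_n^{(j+1)}(t)|+\int_{-\infty}^t|g_n^{(j+2)}|\Big). \tag{4}$$

Rescale $y_n$ so that $g_n$ has unit length in some fixed norm on $\mathcal G$. Along a subsequence, $g_n\to g\neq0$. As $K\ge3$, the region $R_1$ lies inside the open half-line. By (4), $y_n\to g$ in $C^m$ on a neighborhood of $R_1$.

By (2), $x_n$ then converges in norm. Its limit equals $g$ on $R_1$, and is non-zero because $g$ is analytic. But a convergent orthogonal sequence has limit zero. This contradiction shows that $P_1P_K$ has finite rank.

*Rationality.* The functions $t\mapsto k(u-t)$ on $R_1$, for $u\in R_K$, thus span a finite-dimensional space. Their derivatives in $u$ at an interior point of $R_K$ lie in the same space, so they are linearly dependent. Hence $k$ solves a linear differential equation with constant coefficients on some interval, and by (A2) on all of $(0,\infty)$.

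So $k$ is an exponential polynomial there. Since it tends to zero, all its exponents have negative real part, and its Fourier transform is rational. ∎

### 8.2. Part (ii)

Let $V$ be null-preserving, and let $R_a,R_b,R_c$ be pairwise disjoint. Write $V_a=V\cap H_a=P_aV$, and let $V_a^0$ be its subspace of functions that vanish outside $R_a$. Define the same spaces for $b$ and $c$.

An element of $V_b$ is analytic on the connected set $\mathbb R^d\setminus R_b$. So the kernel of $P_a:V_b\to V_a$ is $V_b^0$. The adjoint map $P_b:V_a\to V_b$ therefore has range $V_b\ominus V_b^0$. The same holds with $c$ in place of $a$, so $P_bV_a=P_bV_c$.

Given $v\in V_a$, we can thus find $w\in V_c$ with $v=w$ on $R_b$. Since $d\ge2$, the complement of $R_a\cup R_c$ is connected, and $v=w$ on all of it. Define $u=v$ outside $R_a$ and $u=w$ outside $R_c$. Then $u$ is analytic on the whole of $\mathbb R^d$, while $v-u$ and $w-u$ have compact support.

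Both $\mu_w*v$ and $\mu_v*w$ equal $k*\mu_v*\mu_w$. Consequently
$$(\mu_v-\mu_w)*u=\mu_w*(v-u)-\mu_v*(w-u).$$
The left side is analytic and the right side has compact support, so both vanish.

The Fourier transform of $u=v-(v-u)$ is a locally integrable function. If $\mu_v\neq\mu_w$, the Fourier transform of their difference is entire and non-zero almost everywhere on $\mathbb R^d$, so $u=0$. If $\mu_v=\mu_w$, both are zero because their supports are disjoint. In either case $v$ vanishes outside $R_a$, and by continuity on its boundary.

Finally, any $f\in V$ agrees on $R_a$ with $v=P_af\in V_a$. The roles of the three regions are symmetric. ∎

## 9. Auxiliary results for Theorem 3

After rescaling, $s(\omega)=(1+\omega^2)^{-\alpha}$, where $\alpha=\nu+1/2$ is not an integer. The reproducing kernel Hilbert space on $\mathbb R$ is the Sobolev space of order $\alpha$. We use four published results.

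- **(R1)** If $\alpha$ is real and not a positive integer, the matrix $\big((j+j'+1-\alpha)^{-1}\big)_{j,j'\ge0}$ on $\ell^2$ has absolutely continuous spectrum $[0,\pi]$ (Rosenblum, 1958).
- **(R2)** Self-adjoint operators with trace-class difference have unitarily equivalent absolutely continuous parts (Kato, 1976, Theorem X.4.4).
- **(R3)** If bounded self-adjoint operators $T,T'$ have spectra at distance at least $r$, then $r\|Y\|\le C\|TY-YT'\|$ for all bounded $Y$, with an absolute constant $C$ (Bhatia et al., 1983).
- **(R4)** A pair of orthogonal projections is the direct sum of a commuting pair and a pair unitarily equivalent to
$$\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}\cos^2\Theta&\cos\Theta\sin\Theta\\ \cos\Theta\sin\Theta&\sin^2\Theta\end{pmatrix},$$
for a self-adjoint $\Theta$ with $0\le\Theta\le\pi/2$ (Halmos, 1969).

Write $Y\equiv Y'$ if the singular values of $Y-Y'$ decay faster than every power. Such differences form a two-sided ideal, closed under adjoints and contained in the trace class.

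Let $Q_t^-=I-P_{[t,\infty)}$ and $Q_t^+=I-P_{(-\infty,t]}$. These project on the functions supported to the left and to the right of $t$, respectively.

**Lemma 5.** Let $u<t$.

(i) $P_{(-\infty,u]}P_{[t,\infty)}\equiv0$ and $Q_u^-Q_t^+\equiv0$.

(ii) $P_{[u,t]}\equiv I-Q_u^--Q_t^+$.

(iii) The operator $T=P_1P_2P_1$ has a non-zero absolutely continuous subspace.

*Proof.* (i) The map $f\mapsto(1-i\omega)^{-\alpha}\tilde f$ is unitary onto $L^2(\mathbb R)$. Let $\pi_\pm$ project on the Hardy spaces $\mathcal H_\pm$ of the upper and lower half-planes. Since $(1\mp i\omega)^{-\alpha}$ is outer in $\mathcal H_\pm$, the map sends
$$H_{[t,\infty)}\ \text{ to }\ e^{i\omega t}\mathcal H_+,\qquad H_{(-\infty,u]}\ \text{ to }\ e^{i\omega u}\psi\mathcal H_-,\qquad\psi(\omega)=e^{2i\alpha\arctan\omega}.$$
The two products therefore have the singular values of $\pi_+e^{i(u-t)\omega}\psi\pi_-$ and $\pi_-e^{i(t-u)\omega}\psi\pi_+$.

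Write $\psi(\omega)=\int e^{i\omega x}\gamma(x)\,dx$ in the sense of distributions. Since $\psi^{(j)}(\omega)=O(|\omega|^{-j})$, the distribution $\gamma$ is smooth away from $0$, and decreases rapidly with all its derivatives. The two operators are equivalent to integral operators on $L^2(0,\infty)$ with kernels $\gamma(\pm(x+x'+t-u))$. These kernels extend to Schwartz functions on $\mathbb R^2$. Expanding them in Hermite functions proves (i).

(ii) Multiplication by a smooth cutoff shows that $\ker P_{[u,t]}$ is the algebraic direct sum of the ranges of $Q_u^-$ and $Q_t^+$. By the open mapping theorem, $Y=Q_u^-+Q_t^+$ is invertible on this space, and it is zero on the orthogonal complement. By (i), $Y^2\equiv Y$. Multiplying by the inverse gives $Y\equiv I-P_{[u,t]}$.

(iii) Put $P_-=P_{(-\infty,t_1]}$ and $P_+=P_{[t_1,\infty)}$. Since $P_-Q_{t_2}^+=Q_{t_0}^-P_+=0$, Parts (i) and (ii) give
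$$P_1P_2\equiv(P_--Q_{t_0}^-)(P_+-Q_{t_2}^+)\equiv P_-P_+.$$
Hence $T\equiv P_-P_+P_-$. Apart from a zero summand, the latter is unitarily equivalent to $\Gamma^*\Gamma$, where $\Gamma=\pi_+\psi|_{\mathcal H_-}$.

Let $\zeta=(1+i\omega)/(1-i\omega)$, so that $\psi=\zeta^\alpha$. The functions $\zeta^j/(\sqrt\pi(1-i\omega))$ form orthonormal bases of $\mathcal H_+$ for $j\ge0$ and of $\mathcal H_-$ for $j<0$. In these bases the entries of $\Gamma$ are Fourier coefficients of $\zeta^\alpha$, namely
$$\frac{\sin\pi\alpha}{\pi}\,\frac{(-1)^{j+j'}}{j+j'+1-\alpha},\qquad j,j'\ge0.$$
As $\sin\pi\alpha\ne0$, the claim follows from (R1) and (R2). ∎

Part (iii) is an instance of the known principle that a jump in the symbol of a Hankel operator creates absolutely continuous spectrum (Pushnitski and Yafaev, 2014). Here $\psi$ jumps at infinity.

## 10. Proof of Theorem 3

### 10.1. Lower bound

Let $W\subset H_1$ be the absolutely continuous subspace of $T$. We first show that one of $\mathbf 1,\mathbf t,P_2\mathbf 1,P_2\mathbf t$ is not orthogonal to $W$.

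Suppose otherwise. By (3), for $x\in W$ the transforms of both $x$ and $P_2x$ vanish to second order at $0$. Then $B_2=P_WB^2$ is a compact, positive and injective operator on $W$. For $x,x'\in W$, Lemma 3 gives $B^2x'\in H_1$ and $B^2P_2x\in H_2$. Therefore
$$\langle B_2Tx,x'\rangle=\langle P_2x,B^2x'\rangle=\langle B^2P_2x,P_2x'\rangle=\langle BP_2x,BP_2x'\rangle.$$
This form is Hermitian, so $B_2$ commutes with $T|_W$. A non-zero finite-dimensional eigenspace of $B_2$ then contains an eigenvector of $T$, contradicting absolute continuity.

Let $\eta$ be one of the four vectors that is not orthogonal to $W$, and let $\sigma$ be its spectral measure for $T$. Since $\sigma$ has a non-zero absolutely continuous part, there are $c_0,c_1>0$ such that
$$\sigma(\Delta)\ge c_1\quad\text{whenever }\mathbb R\setminus\Delta\text{ has Lebesgue measure at most }4c_0. \tag{5}$$

Now let $V\supset\Pi_1$ have dimension at most $N$ and leakage $\varepsilon$. Lemma 1 gives
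$$\|(I-P_V)\eta\|\le C\varepsilon,\qquad\|(I-P_V)TP_V\|\le3\varepsilon.$$
Let $\Lambda$ be the spectrum of $T_V=P_VT|_V$, which has at most $N$ points. Put
$$\Delta=\{x:\operatorname{dist}(x,\Lambda)\ge c_0/N\},$$
and let $E$ be the spectral projection of $T$ for $\Delta$.

The map $Y=E|_V$, from $V$ to the range of $E$, satisfies $TY-YT_V=E(I-P_V)T|_V$. By (R3), $\|Y\|\le CN\varepsilon$. Together with (5), this gives
$$\sqrt{c_1}\le\sigma(\Delta)^{1/2}=\|E\eta\|\le\|Y\|\,\|\eta\|+\|(I-P_V)\eta\|\le C'N\varepsilon. \tag{6}$$
The constants do not depend on $V$ or $N$, which proves the lower bound.

### 10.2. Upper bound

We split $H$ into one piece per knot, on which essentially only two of the $P_b$ act, and then discretize the angle between these two.

For $1<b<K$, let $m_b$ be the midpoint of $R_b$ and put $G_b=P_{[t_0,m_b]}$. Let $G_1=0$, and let $G_K$ be the identity of $H$. The operators $E_j=G_{j+1}-G_j$, $1\le j<K$, are mutually orthogonal projections that sum to the identity. Put $E_0=E_K=0$.

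If $c>b$ then $G_cP_b=P_b$. If $c<b$ then $G_cP_b\equiv0$, by Lemma 5(i). For $1<b<K$, Lemma 5 and the nesting of the $Q_t^\pm$ give
$$G_bP_b\equiv(I-Q_{t_0}^--Q_{m_b}^+)(I-Q_{t_{b-1}}^--Q_{t_b}^+)\equiv I-Q_{t_{b-1}}^--Q_{m_b}^+,$$
and the right side is self-adjoint. Hence $E_jP_b\equiv P_bE_j$ for all $j$ and $b$, and $E_jP_b\equiv0$ unless $j\in\{b-1,b\}$. It follows that
$$P_b\equiv E_{b-1}P_bE_{b-1}+E_bP_bE_b.$$

Each summand $Y$ satisfies $0\le Y\le I$ and $Y^2\equiv Y$. Since $|x-1_{\{x>1/2\}}|\le2|x^2-x|$ on $[0,1]$, we have $Y\equiv1_{(1/2,1]}(Y)$. Replacing both summands in this way gives a projection $P_b'\equiv P_b$. All the $P_b'$ commute with each $E_j$, and only $P_j'$ and $P'_{j+1}$ can be non-zero on its range.

Fix $\varepsilon\in(0,1)$ and $\delta>0$. Apply (R4) to that pair on the range of each $E_j$, and round $\Theta$ down to a multiple of $\varepsilon$ by functional calculus. This gives projections $P_b''$ with $\|P_b''-P_b'\|\le\varepsilon$. They generate a unital algebra $\mathcal A$ of dimension at most $C/\varepsilon$.

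Since $P_b\equiv P_b'$, there is an operator $F_b$ on $H$ of rank at most $C_\delta\varepsilon^{-\delta}$ with $\|P_b-P_b'-F_b\|\le\varepsilon$. Define
$$V=\operatorname{span}\Big\{af:\ a\in\mathcal A,\ f\in\Pi_l+\sum_b\operatorname{ran}F_b\Big\}.$$
All these operators can be taken real. The model $V$ contains $\Pi_l$ and has dimension at most $C_\delta'\varepsilon^{-1-\delta}$. It is invariant under $P_b''+F_b$, which is within $2\varepsilon$ of $P_b$. By Lemma 1(i), $L(V)\le2\varepsilon$.

Solving for $\varepsilon$ gives $L_N\le C_\delta N^{-1/(1+\delta)}\le C_\delta N^{-1+\delta}$ for large $N$. The remaining $N$ are covered by $L_N\le1$. ∎

## 11. Proof of Corollary 1

Identify the functions on $Z_n$ with $H_{Z_n}\subset H$. Since $k$ is continuous, $P_{Z_n\cap R_b}\to P_b$ and $P_{Z_n}\to I$ strongly on $H$.

In the two cases taken from Theorem 2, the vectors $P_{b_1}\cdots P_{b_r}\mathbf 1$, $r\ge0$, span an infinite-dimensional space. Otherwise their span would be a null-preserving model containing the constants. Choose $N+1$ of them that are linearly independent.

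Their analogues on $Z_n$ converge to them, so their Gram matrices are eventually bounded below. Any subspace of dimension at most $N$ is then at distance at least some $c_N>0$ from one of the analogues. On the other hand, if a model $V$ on $Z_n$ contains the constants, Lemma 1(i) shows that a vector with $r$ factors is within $rL(V)\|\mathbf 1\|$ of $V$. This proves the first claim.

For the second, repeat the argument leading to (6) on $Z_n$, for any sequence of models $V_n\supset\Pi_1$ of dimension at most $N$. It gives $\sigma_n(\Delta_n)^{1/2}\le C'NL(V_n)$, with $C'$ independent of $n$. By strong convergence, $\sigma_n\to\sigma$ weakly.

Along a subsequence realizing $\liminf_n L(V_n)$, we may assume that the sets $\Lambda_n\subset[0,1]$ converge to a set $\Lambda$ of at most $N$ points. The open set $\{x:\operatorname{dist}(x,\Lambda)>2c_0/N\}$ is eventually contained in $\Delta_n$. By (5), $\liminf\sigma_n(\Delta_n)\ge c_1$ along this subsequence, and the claim follows. ∎
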